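# Sharp oracle inequalities for time-varying Aalen and Cox models with bounded intensities and a moving sparse support

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove oracle inequalities with leading constant one for Aalen and Cox models with $p$ time-varying coefficients and $n$ individuals. The covariates are arbitrary bounded predictable processes. The true intensity has a known upper bound and, in the Cox model, a known positive lower bound. For a coefficient path with total variation $V$ and $S$ active covariates on average over time, the remainder is of order $S^{1/3}\{V\log(ep/S)/n\}^{2/3}+(1+V)\log(np)/n$. The previous bound without eigenvalue conditions was of order $V\{\log(pL)/n\}^{1/2}$, on a grid of size $L$. Our first term is minimax optimal, logarithm included, when it dominates the second and $S^2\log(ep/S)\le n\min(1/V,V^2)$. The estimator aggregates clipped predictors and is not computationally efficient. For paths in a fixed $\ell_1$-ball, convex programming attains the corresponding rate under $\ell_1$-sparsity.

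**Keywords.** Counting processes; Time-varying coefficients; Total variation; Oracle inequalities; Minimax rates

## 1 Introduction

In a long follow-up study, a marker may predict early events and become irrelevant later. Many markers can then matter at some time, although few matter at any given time. Aalen and Cox models with time-varying coefficients can describe this situation. We ask how accurately the intensity can be estimated when nothing is known about the correlations between markers.

Alaya, Allart, Guilloux and Lemler (2018) estimate the coefficients by histograms with $L$ bins and a weighted total-variation penalty. Their Theorems 1 and 2 are oracle inequalities with leading constant one and no design condition. By their Equation (18), the remainder for a path $\beta$ of total variation $V(\beta)$ is of order
$$V(\beta)\sqrt{\log(pL)/n}.\tag{1}$$
Their faster rates require conditions of restricted eigenvalue type. Conditions on the Gram matrix also underlie the fast rates of Gaïffas and Guilloux (2012), Huang et al. (2013) and Honda and Yabe (2017).

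Rosenbaum, Beyersmann and Vogt (2024) obtain fast rates for a single piecewise constant baseline hazard. In regression, the rate $n^{-2/3}$ for one function of bounded variation is classical (Mammen and van de Geer 1997). High-dimensional additive and varying coefficient regression is treated by Tan and Zhang (2019) and Klopp and Pensky (2015). Their fast rates use design conditions and a fixed set of active components.

The closest rates for arbitrary designs come from online learning. After Baby and Wang (2021) and Zhang, Zhao and Sugiyama (2025), Li et al. (2026) obtained dynamic regret $d+d^{1/3}T^{1/3}P^{2/3}$, up to logarithms, for exp-concave losses in dimension $d$, with horizon $T$ and path length $P$. Jacobsen and Cutkosky (2022) and Zhang, Cutkosky and Paschalidis (2023) give bounds involving the geometric mean of the size and the length of a path, in Euclidean norm and up to logarithms. These results concern sequential prediction, which we do not study.

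We replace (1) by a remainder that depends on the total variation and on the time-averaged sparsity of the path. It gives the exponent $2/3$ with only a logarithmic dependence on $p$, and we prove a matching lower bound. Unlike the procedure of Alaya et al., ours uses known bounds on the intensity.

Section 2 gives the framework. Sections 3 and 4 construct the estimator, and Section 5 states its properties. Section 6 presents a convex procedure. All proofs are in the Supplementary Material that follows the references.

## 2 Framework and models

Time is rescaled to $(0,1]$. We observe $(X_i,Y_i,N_i)$ for $i=1,\dots,n$. Here $(N_1,\dots,N_n)$ is a multivariate counting process, so its components have no common jumps, and $N_i$ has intensity $Y_i(t)\lambda_{\star,i}(t)$. The row vector $X_i(t)\in\mathbb R^p$, the at-risk indicator $Y_i(t)\in\{0,1\}$ and $\lambda_{\star,i}(t)\ge0$ are predictable for a common filtration. Individuals need not be independent, and covariates may depend on all past events. Throughout, $n\ge2$ and $\log(np)\le n$.

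**Assumption 1.** *For all $i,j,t$, we have $|X_i^j(t)|\le1$ and $\lambda_{\star,i}(t)\le\Lambda$, where $\Lambda\ge1$ is known.*

**Assumption 2** (used only in Theorem 2). *For all $i,t$, we have $\lambda_{\star,i}(t)\ge1/\Lambda$.*

Let $\mathrm{BV}$ be the set of left-continuous functions $\beta:(0,1]\to\mathbb R^p$ of bounded variation. Write $X\beta$ for the array $(X_i(t)\beta(t))_{i,t}$. The candidate intensities are:

- in the time-varying Aalen model, $\lambda^{\mathrm A}_\beta=b+X\beta$, where $b\in[0,1]$ is a known baseline ($b=0$ in Alaya et al.);
- in the time-varying Cox model, $\lambda^{\mathrm M}_\beta=\exp(X\beta)$.

Neither model is assumed to contain $\lambda_\star$. For an array $F=(F_i(t))$, put
$$P_nF=\frac1n\sum_{i=1}^n\int_0^1F_i(t)Y_i(t)\,dt,\qquad \|F\|_n^2=P_nF^2 .$$
We use the losses of Alaya et al., namely $\|\lambda_\star-\lambda\|_n^2$ in the Aalen model and
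$$K_n(\lambda_\star,\lambda)=P_n\{\lambda_\star\log(\lambda_\star/\lambda)-\lambda_\star+\lambda\}$$
in the Cox model. In statements about both models, $\mathcal L_n(\lambda)$ denotes the relevant loss. The letters $c,C$ denote positive universal constants whose values may change.

## 3 Penalized piecewise constant estimators

### Complexity of a path

For $\beta\in\mathrm{BV}$, define
$$V(\beta)=\sum_{j=1}^p\{|\beta_j(0+)|+\mathrm{TV}(\beta_j)\},$$
$$A_0(\beta)=\int_0^1\#\{j:\beta_j(t)\ne0\}\,dt,\qquad A_1(\beta)=\int_0^1|\beta(t)|_1\,dt.$$
Thus $V$ is the unweighted penalty of Alaya et al., written for functions, and $A_1\le V$. The average number $A_0$ of active covariates can be small even if every covariate is active at some time.

Both notions of sparsity are captured by the capped $\ell_1$ functional
$$s_\delta(\beta)=\sum_{j=1}^p\int_0^1\min\{|\beta_j(t)|/\delta,\,1\}\,dt\le\min\{A_0(\beta),\,A_1(\beta)/\delta,\,p\}.\tag{2}$$

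### A dictionary of step functions

Put $\bar w=\lceil\log(np)\rceil$. Let $\mathcal A$ be the set of pairs $\alpha=(K,w)$ with $K=2^k$ for an integer $k\ge0$, $w\in\{1,\dots,\bar w\}$ and $Kw\le n$. Then $|\mathcal A|\le(1+\log_2n)\bar w\le n^2$. Given $\alpha$, let $J$ be the largest integer with $2^Jw\le n$, and set
$$\delta_m=\sqrt{2^mw/n}\quad(k\le m\le J),\qquad \delta=\delta_k,\qquad \gamma=\frac{\delta}{K}=\frac{w}{n\delta}.$$

Let $E_k$ consist of the $K$ functions $\mathbf 1_{(l/K,1]}$, $0\le l<K$. For $k<m\le J$, let $E_m$ consist of the $2^{m-1}$ Haar functions that equal $1$ and $-1$ on the two halves of a dyadic interval of length $2^{1-m}$. All intervals are open on the left and closed on the right.

An integer array $z=(z_{j,\chi})$ defines a dictionary element $g_\theta$, $\theta=(\alpha,z)$, with coordinates
$$g_{\theta,j}=\sum_{m=k}^J\delta_m\sum_{\chi\in E_m}z_{j,\chi}\,\chi .$$
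With $a_m=w+m-k$, its code length is
$$D(\theta)=2\log n+\sum_{j=1}^p\sum_{m=k}^J\sum_{\chi\in E_m}\{a_m|z_{j,\chi}|+\log\coth(a_m/2)\}.$$
At level $k$ this is a total-variation penalty. Since $\sum_{z\in\mathbb Z}e^{-a|z|}=\coth(a/2)$, we have $\sum_\theta e^{-D(\theta)}\le1$.

## 4 Estimation procedures

In the Aalen model, set $\Phi(u)=(b+u)^2/2$ and $\mathcal I=[-b,\Lambda-b]$. In the Cox model, set $\Phi(u)=e^u$ and $\mathcal I=[-\log\Lambda,\log\Lambda]$. A predictor $f=(f_i(t))$ corresponds to the intensity $\Phi'(f)$. The criterion
$$\ell_n(f)=P_n\Phi(f)-\frac1n\sum_{i=1}^n\int_0^1f_i\,dN_i$$
is equivalent to least squares in the first model and to minus the log-likelihood in the second.

Consider uniformly bounded predictors $f_\theta$ with penalties $\pi_\theta\ge0$, such that each set $\{\theta:\pi_\theta\le u\}$ is finite. Their *$Q$-aggregate* is $\hat f=\sum_\theta\hat q_\theta f_\theta$, where $\hat q$ minimizes
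$$\frac12\ell_n\Big(\sum_\theta q_\theta f_\theta\Big)+\sum_\theta q_\theta\Big\{\frac12\ell_n(f_\theta)+\pi_\theta\Big\}\tag{3}$$
over probability vectors $q$. The sublevel sets of (3) are tight and closed in $\ell_1$, so a minimizer exists.

Let $[u]$ be the projection of $u$ on $\mathcal I$. Our estimator is $\Phi'(\hat f)$, where $\hat f$ is the $Q$-aggregate for
$$f_\theta=[Xg_\theta],\qquad \pi_\theta=4\Lambda^2D(\theta)/n .$$
We denote it by $\hat\lambda^{\mathrm A}$ or $\hat\lambda^{\mathrm M}$. Because of the clipping, it need not be of the form $\lambda_\beta$.

The $Q$-aggregate is due to Rigollet (2012) and Dai, Rigollet and Zhang (2012). Our analysis rounds a path at random, following Maurey's method (Pisier 1981). For constant coefficients, this method is used by Rigollet and Tsybakov (2011) and Dai et al. (2014) for sparse aggregation, and by Lecué (2013) for empirical risk minimization. Rounding several numbers with one uniform variable is a classical device, and Haar expansions of a path are used by Zhang, Cutkosky and Paschalidis (2023). Here these tools give a rounding whose variance is governed by $s_\delta$ and whose code length is governed by $V$, with no logarithmic cost for locating jumps in time.

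## 5 Theoretical guarantees

For $0<S\le p$ and $v>0$, define
$$\varepsilon(S,v)=\Big(\frac{v\log(ep/S)}{nS}\Big)^{1/3},\qquad \rho(S,v)=S^{1/3}\Big(\frac{v\log(ep/S)}{n}\Big)^{2/3}.$$
The remainder attached to a path is
$$r_n(\beta)=\inf\{\rho(S,v):\ V(\beta)\le v,\ \ s_{\varepsilon(S,v)}(\beta)\le S\}.$$
By (2), the choice $S=p$ is always admissible.

**Theorem 1.** *Under Assumption 1, for each $x>0$, with probability at least $1-e^{-x}$,*
$$\|\lambda_\star-\hat\lambda^{\mathrm A}\|_n^2\le\inf_{\beta\in\mathrm{BV}}\Big\{\|\lambda_\star-\lambda^{\mathrm A}_\beta\|_n^2+C\Lambda^2\Big(r_n(\beta)+\frac{(1+V(\beta))\log(np)+x}{n}\Big)\Big\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, for each $x>0$, with probability at least $1-e^{-x}$,*
$$K_n(\lambda_\star,\hat\lambda^{\mathrm M})\le\inf_{\beta\in\mathrm{BV}}\Big\{K_n(\lambda_\star,\lambda^{\mathrm M}_\beta)+C\Lambda^2\Big(r_n(\beta)+\frac{(1+V(\beta))\log(np)+x}{n}\Big)\Big\}.$$

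The infima involve no grid and no bound on $\beta$. To make the remainder explicit, put
$$\psi(a,v)=\sqrt{\frac{av}{n}\log\Big(1+\frac{(p^2v/n)^{1/3}}{a}\Big)},\qquad\psi(0,0)=0 .$$
This function increases in both arguments.

**Proposition 1.** *For every nonzero $\beta\in\mathrm{BV}$, writing $V,A_0,A_1$ for their values at $\beta$,*
$$r_n(\beta)\le A_0^{1/3}\Big(\frac{V\log(ep/A_0)}{n}\Big)^{2/3},\qquad r_n(\beta)\le C\psi(A_1,V)\le C\Big(\frac{pV^2}{n^2}\Big)^{1/3}.$$

Since $\psi(A_1,V)\le\max(V,n^{-1/2})\sqrt{\log(1+p)/n}$, our remainder never exceeds the order of (1), apart from an additive $(x+\log(np))/n$. It is of smaller order in the following cases.

- If $V$ and $A_0$ are bounded and $\log p=o(n)$, it is of order at most $(\log(ep)/n)^{2/3}$, for every design.
- If $V$ is bounded and $p=o(\sqrt n)$, it is of order at most $p^{1/3}n^{-2/3}$, without sparsity and without a logarithm.
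- If $A_1$ is bounded, it vanishes when $(1+V)\log(np)=o(n)$, whereas (1) requires $V^2\log(pL)=o(n)$.

The next result shows that the main term cannot be improved, even for independent covariates.

**Theorem 3.** *Let the $X_i$ be constant in time, independent and uniform on $\{-1,1\}^p$, and let $Y_i=1$. Given the covariates, let the $N_i$ be independent Poisson processes with intensities $\lambda_\star=\lambda_\beta$, in the Cox model or in the Aalen model with $b=1$. There are universal constants $c,C_0>0$ such that the following holds for every estimator $\hat\lambda$.*

*(i) Suppose that $0<S\le p$, $v>0$,*
$$S^2\log(ep/S)\le n\min(1/v,v^2)\quad\text{and}\quad\rho(S,v)\ge C_0(1+v)\log(np)/n.$$
*Then there is a $\beta$ with $V(\beta)\le v$, $A_0(\beta)\le S$ and $\sup_t|\beta(t)|_1\le1/2$ for which*
$$\mathbb P_\beta\{\mathcal L_n(\hat\lambda)\ge c\rho(S,v)\}\ge1/4 .$$

*(ii) Suppose that $0<a\le\min(1,v)$ and $\psi(a,v)\ge C_0(1+v)\log(np)/n$. Then the same conclusion holds with $A_1(\beta)\le a$ in place of $A_0(\beta)\le S$, and $\psi(a,v)$ in place of $\rho(S,v)$.*

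These experiments satisfy Assumptions 1 and 2 with $\Lambda=2$. Hence a single estimator in each model is minimax, up to a constant, over all these classes. The baseline $b=1$ can also be read as an intercept in the model with $b=0$. This adds one to $p$, $V$ and $A_0$, and leaves the order in (i) unchanged when $S,v\ge1$.

## 6 Implementation

We have no efficient algorithm for the estimator of Section 4. The rate $\psi$ can, however, be reached by convex programming.

Fix $B\ge1$, $x>0$ and an integer $L\ge n$. Let $\mathcal B=\{\beta\in\mathrm{BV}:\sup_t|\beta(t)|_1\le B\}$, and let $\mathcal B_L$ consist of its histograms on $L$ equal bins. Put $\mu=1$ in the Aalen model and $\mu=e^{-B}$ in the Cox model. Set $\kappa=2B+4\Lambda/\mu$ and $y=x+\log(4n)$. For $u=(\alpha,\iota)\in\mathcal A\times\{0,1\}$, define
$$\mathrm{pen}_u(\beta)=16\kappa\Big\{\iota\,\delta A_1(\beta)+(1-\iota)\delta^2p+\gamma V(\beta)+\frac{pKe^{-w}+y(1+V(\beta))}{n}\Big\}.$$
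Up to an additive constant, this is a penalty of fused lasso type (Tibshirani et al. 2005).

**Algorithm 1.**

1. For each $u$, compute a minimizer $\hat\beta_u$ of $\ell_n(X\beta)+3\,\mathrm{pen}_u(\beta)$ over $\mathcal B_L$.
2. Compute the weights $\hat q$ in (3) for the predictors $X\hat\beta_u$ and the penalties $\mathrm{pen}_u(\hat\beta_u)$.
3. Return $\tilde\beta=\sum_u\hat q_u\hat\beta_u\in\mathcal B_L$.

The algorithm solves $O(\log n\log(np))$ finite-dimensional convex problems, all on the same data.

**Theorem 4.** *Under Assumption 1, in either model, with probability at least $1-e^{-x}$,*
$$\mathcal L_n(\lambda_{\tilde\beta})\le\inf_{\beta\in\mathcal B}\Big\{\mathcal L_n(\lambda_\beta)+C_{B,\Lambda}\Big(\psi(A_1(\beta),V(\beta))+\frac{(1+V(\beta))(x+\log(np))}{n}\Big)\Big\},$$
*where $C_{B,\Lambda}$ depends only on $B$ and $\Lambda$.*

The main term is optimal in the range of Theorem 3(ii).

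## Supplementary Material: proofs

### S.1 Preliminaries

Define, path by path,
$$\nu(f)=\frac1n\sum_i\int_0^1f_i\,(dN_i-Y_i\lambda_{\star,i}\,dt),\qquad R(f)=\ell_n(f)+\nu(f)=P_n\{\Phi(f)-\lambda_\star f\}.$$
Up to a term free of $f$, $R(f)$ equals $\frac12\mathcal L_n(\Phi'(f))$ in the Aalen model and $\mathcal L_n(\Phi'(f))$ in the Cox model. It therefore suffices to prove the upper bounds for $R$.

Let $\phi(u)=e^u-1-u\ge0$. We have $\phi(u)\le u^2$ for $|u|\le1$. For bounded predictable $H$, the process
$$\exp\Big\{\sum_i\int_0^tH_i\,dN_i-\sum_i\int_0^t(e^{H_i}-1)Y_i\lambda_{\star,i}\,ds\Big\}$$
is a nonnegative local martingale starting at one (Andersen et al. 1993, Chapter II). By Markov's inequality, for bounded predictable $h$ and $\kappa,u>0$, with probability at least $1-e^{-u}$,
$$\nu(h)\le\kappa\Lambda P_n\phi(h/\kappa)+\kappa u/n.\tag{4}$$

Let $\bar\beta$ be obtained by averaging $\beta$ on each of $T$ equal bins $I$. Let $V_I$ be the sum over $j$ of the variations of $\beta_j$ on $I$. Then
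$$|\beta(t)-\bar\beta(t)|_1\le V_I\ \ (t\in I),\qquad\sum_IV_I\le V(\beta),\qquad\int_0^1|\beta-\bar\beta|_1\le\frac{V(\beta)}T.\tag{5}$$
Averaging does not increase $A_1$, $\sup_t|\beta(t)|_1$ or $V$. For $V$, write the value on bin $l$ as $\int_0^1\beta((l+s)/T)\,ds$ and use convexity.

We write $\Pi_m\beta$ for $\bar\beta$ when $T=2^m$. For each $\alpha\in\mathcal A$, we have $\delta_m\le1$ and
$$2^{-J}\le2w/n\le2\gamma.\tag{6}$$

### S.2 Three lemmas

Expectations $\mathbf E$ refer to auxiliary randomness, with the data held fixed.

**Lemma 1 (rounding).** *Let $\beta\in\mathrm{BV}$, $V=V(\beta)$ and $\alpha\in\mathcal A$. There are a random index $\theta=(\alpha,Z)$, taking finitely many values, and a function $\sigma^2$ with the following properties.*

*For all $i,t$, the variable $X_i(t)(g_\theta-\Pi_J\beta)(t)$ is a sum of independent centered variables bounded by one, with total variance at most $\sigma^2(t)$. Moreover,*
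$$\sup_t\sigma^2(t)\le4\sup_t|\beta(t)|_1,\qquad\int_0^1\sigma^2\le\delta^2s_\delta(\beta)+4\gamma V,$$
$$\mathbf ED(\theta)\le12n\gamma V+16pKe^{-w}+2\log n .$$

*Proof.* For $U$ uniform on $[0,1)$ and real numbers $a,a'$,
$$\mathbf E\lfloor a+U\rfloor=a,\qquad\mathrm{Var}\lfloor a+U\rfloor\le\min(|a|,1),\qquad\mathbf E\big|\lfloor a+U\rfloor-\lfloor a'+U\rfloor\big|=|a-a'|.$$
The last identity holds because the difference never changes sign.

*Level $k$.* Take independent uniform variables $U_j$ and replace $\Pi_k\beta_j(t)$ by $\delta\lfloor\Pi_k\beta_j(t)/\delta+U_j\rfloor$, with the same $U_j$ at all times. The initial value and the jumps of this function, divided by $\delta$, are the integers $Z_{j,\chi}$, $\chi\in E_k$. Thus
$$\sum_{j}\sum_{\chi\in E_k}\mathbf E|Z_{j,\chi}|=V(\Pi_k\beta)/\delta\le V/\delta.$$
By (5), the sum over $j$ of the variances has integral at most
$$\delta^2s_\delta(\Pi_k\beta)\le\delta^2s_\delta(\beta)+\delta V/K=\delta^2s_\delta(\beta)+\gamma V.$$

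*Levels $m>k$.* We have $\Pi_J\beta_j-\Pi_k\beta_j=\sum_{m=k+1}^J\sum_{\chi\in E_m}c_{j,\chi}\chi$, where $c_{j,\chi}=2^{m-1}\int\beta_j\chi$. Each $|c_{j,\chi}|$ is at most half the variation of $\beta_j$ on the support of $\chi$. Hence $\sum_j\sum_{\chi\in E_m}|c_{j,\chi}|\le V/2$.

Set $Z_{j,\chi}=\lfloor c_{j,\chi}/\delta_m+U_{j,\chi}\rfloor$, using new independent uniform variables. At level $m$, the sum of the $\mathbf E|Z_{j,\chi}|$ is at most $V/\delta_m$. The sum of the variances has integral at most
$$\delta_m2^{1-m}V/2=2^{-(m-k)/2}\gamma V.$$

*Variance bounds.* At a fixed time, each pair $(j,m)$ contributes one centered error bounded by $\delta_m\le1$, and these errors are independent. Let $\sigma^2(t)$ be the sum of their variances. Its integral satisfies the stated bound because $\sum_{r\ge0}2^{-r/2}<4$. Level $m$ contributes at most $\delta_m\sup_t|\beta(t)|_1$ at each time, and $\sum_m\delta_m<4$. This gives the uniform bound.

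*Code length.* We have
$$\sum_m\frac{a_mV}{\delta_m}\le\frac{wV}{\delta}\sum_{r\ge0}(1+r)2^{-r/2}\le12n\gamma V.$$
For $a\ge1$, $\log\coth(a/2)\le2/(e^a-1)\le4e^{-a}$. Since $|E_m|\le2^m$, the normalizing terms sum to at most $4pKe^{-w}\sum_{r\ge0}(2/e)^r\le16pKe^{-w}$. ∎

Define
$$\Gamma_\alpha(\beta)=\delta^2s_\delta(\beta)+\gamma V(\beta)+pKe^{-w}/n.$$
Define $\bar\Gamma_\alpha$ in the same way, with $\bar s_\delta=\min(A_1/\delta,p)$ in place of $s_\delta$.

**Lemma 2 (choice of the index).** *If $V(\beta)\le v$ and $s_{\varepsilon(S,v)}(\beta)\le S$, then*
$$\min_{\alpha\in\mathcal A}\Gamma_\alpha(\beta)\le C\{\rho(S,v)+(1+V(\beta))\log(np)/n\}.$$
*The same statement holds for $\bar s$ and $\bar\Gamma$.*

*Proof.* We use only that $\delta s_\delta$ is nondecreasing in $\delta$ and at most $V=V(\beta)$. Both facts also hold for $\bar s$.

Write $\omega=\log(ep/S)\ge1$, $\varepsilon=\varepsilon(S,v)$ and $\rho=\rho(S,v)$, so that
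$$\rho=S\varepsilon^2=v\omega/(n\varepsilon).\tag{7}$$
Put $u=1/(n\varepsilon^2)$ and $w=\min(\lceil\omega+u\rceil,\bar w)$. Then $w\le2\omega+u$, $w\le n$ and $pe^{-w}\le Se^{-u}+1/n$.

Suppose first that $wu\le1$. Then $w\le3\omega$. Take the largest power of two $K$ for which $\delta\le\min(\varepsilon,1)$. It exists, and it satisfies $\delta\ge\min(\varepsilon,1)/\sqrt2$. The three terms of $\Gamma_\alpha$ are respectively at most
$$\rho,\qquad\sqrt2\,(3\rho+\bar wV/n),\qquad\delta^2pe^{-w}\le\rho+1/n .$$

Suppose now that $wu>1$. Then $u(2\omega+u)>1$, which forces $u>1/(3\omega)$. Take $K=1$. Each of the first two terms is at most
$$v\sqrt{w/n}=\rho\sqrt{w/(u\omega^2)}\le\sqrt7\,\rho .$$
The third is at most $Se^{-u}/n+1/n=\rho ue^{-u}+1/n\le\rho+1/n$. ∎

The next lemma is the standard deterministic argument for $Q$-aggregation.

**Lemma 3.** *Suppose that the $f_\theta$ take values in a compact interval on which $\Phi''\ge\mu$, and that for all $\theta,\theta'$,*
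$$\nu(f_\theta-f_{\theta'})\le\tfrac\mu4\|f_\theta-f_{\theta'}\|_n^2+\pi_\theta+\pi_{\theta'}+\eta .$$
*Then their $Q$-aggregate satisfies $R(\hat f)\le R(f_{\theta'})+2\pi_{\theta'}+\eta$ for every $\theta'$.*

*Proof.* Write $f'=f_{\theta'}$. The derivative of (3) at $\hat q$ in the direction of the point mass at $\theta'$ is nonnegative:
$$0\le\tfrac12\nabla\ell_n(\hat f)(f'-\hat f)+\tfrac12\ell_n(f')-\tfrac12\sum_\theta\hat q_\theta\ell_n(f_\theta)+\pi_{\theta'}-\sum_\theta\hat q_\theta\pi_\theta .$$
Strong convexity gives
$$\nabla\ell_n(\hat f)(f'-\hat f)\le\ell_n(f')-\ell_n(\hat f)-\tfrac\mu2\|f'-\hat f\|_n^2,$$
$$\sum_\theta\hat q_\theta\ell_n(f_\theta)\ge\ell_n(\hat f)+\tfrac\mu2\sum_\theta\hat q_\theta\|f_\theta-\hat f\|_n^2 .$$
By the bias–variance identity, it follows that
$$\ell_n(\hat f)-\ell_n(f')\le\pi_{\theta'}-\sum_\theta\hat q_\theta\big\{\pi_\theta+\tfrac\mu4\|f_\theta-f'\|_n^2\big\}.$$
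Add $\nu(\hat f-f')=\sum_\theta\hat q_\theta\nu(f_\theta-f')$ and use the hypothesis. ∎

### S.3 Proof of Theorems 1 and 2

In both models, $\mathcal I$ has length at most $\Lambda$, and $1/\Lambda\le\Phi''\le\Lambda$ on $\mathcal I$. Apply (4) to $h=f_\theta-f_{\theta'}$ with $\kappa=4\Lambda^2$ and $u=D(\theta)+D(\theta')+x$. A union bound shows that the hypothesis of Lemma 3 holds with probability at least $1-e^{-x}$, for $\mu=1/\Lambda$ and $\eta=4\Lambda^2x/n$. On this event,
$$R(\hat f)\le R([Xg_\theta])+4\Lambda^2\{2D(\theta)+x\}/n\quad\text{for all }\theta.\tag{8}$$

Fix data in this event, a path $\beta$ and an index $\alpha$. Draw $\theta$ as in Lemma 1. For fixed $(i,t)$, let $G(u)=\Phi(u)-\lambda_{\star,i}(t)u$. The assumptions ensure that $G$ attains its minimum in $\mathcal I$. Let $\bar G$ equal $G$ on $\mathcal I$ and follow the tangents at the endpoints outside $\mathcal I$. Then
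$$G([u])\le\bar G(u)\le G(u)\quad(u\in\mathbb R),$$
and both $\bar G$ and $\bar G'$ are $\Lambda$-Lipschitz. Consequently, at $(i,t)$,
$$\mathbf EG([Xg_\theta])\le\bar G(X\Pi_J\beta)+\tfrac\Lambda2\sigma^2\le G(X\beta)+\Lambda|\beta-\Pi_J\beta|_1+\tfrac\Lambda2\sigma^2 .$$
Apply $P_n$ and average (8) over $\theta$. By Lemma 1, (5) and (6),
$$R(\hat f)\le R(X\beta)+C\Lambda^2\{\Gamma_\alpha(\beta)+(x+\log n)/n\}.$$
This holds for all $\beta$ and $\alpha$ on the same event. Lemma 2 and the definition of $r_n$ complete the proof. ∎

### S.4 Proof of Proposition 1

The first bound follows from (2) with $S=A_0$ and $v=V$. For the second, we show that for all $a,v>0$ there is an $S\in(0,p]$ such that, with $\varepsilon=\varepsilon(S,v)$,
$$S=\min(a/\varepsilon,p),\qquad c\,\psi(a,v)\le\rho(S,v)\le C\psi(a,v).\tag{9}$$

Put $W=(p^2v/n)^{1/3}$ and $\omega=\log(ep/S)$. The function $S\mapsto S\varepsilon=(S^2\omega v/n)^{1/3}$ increases continuously from $0$ to $W$ on $(0,p]$.

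If $a\le W$, choose $S$ with $S\varepsilon=a$. By (7), $\rho^2=av\omega/n$. Also $(W/a)^3=e^{2(\omega-1)}/\omega$. Since $1\le\omega\le e^{\omega-1}$,
$$\omega-1\le3\log(W/a)\le2(\omega-1).$$
Thus $\omega$ and $\log(1+W/a)$ agree up to universal factors.

If $a>W$, choose $S=p$. Then $\rho^2=Wv/n$, and $W\log2\le a\log(1+W/a)\le W$. This proves (9).

Taking $(a,v)=(A_1,V)$ and using (2) gives $r_n\le C\psi(A_1,V)$. Finally, $\psi^2\le Wv/n=(pv^2/n^2)^{2/3}$. ∎

### S.5 Proof of Theorem 3

We use the notation of (7) and put $a=S\varepsilon$. The first hypothesis in (i) says that $a\le\min(1,v)$.

For large $C_0$, the second hypothesis gives $n\rho\ge1+v$. Cubing yields $nS\omega^2\ge1$, that is, $e^{\omega-1}\le np\,\omega^2$. Hence $\omega\le C\log(np)$. By increasing $C_0$, we can therefore make $n\rho/\omega$ as large as we wish. At the same time, $\varepsilon=v\omega/(n\rho)$ and $\rho=a\varepsilon$ become as small as we wish.

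*Construction.* Let $K=\lceil v/a\rceil\le2v/a$, $m=\lfloor SK\rfloor$ and $d=\lfloor p/S\rfloor$. Since $SK\ge v/\varepsilon=n\rho/\omega\ge1$, we have $m\ge SK/2$.

Divide time into $K$ equal bins. List the $pK$ pairs (bin, covariate) bin by bin, and split the first $md\le pK$ pairs into $m$ consecutive blocks of size $d$. A word of length $m$ on $2d$ letters selects one pair and one sign in each block. The associated path $\beta$ equals $\pm\varepsilon/17$ on the selected pairs and zero elsewhere.

A bin meets at most $p/d+2\le2S+2$ blocks. Therefore
$$V(\beta)\le\frac{2m\varepsilon}{17}\le v,\quad A_0(\beta)=\frac mK\le S,\quad A_1(\beta)\le a,\quad\sup_t|\beta(t)|_1\le\frac{2a+2\varepsilon}{17}\le\frac12 .$$

By Chernoff's bound, a uniform word agrees with a given word in more than $3m/4$ places with probability at most $\exp\{-m\,\mathrm{kl}(3/4,1/(2d))\}$, where $\mathrm{kl}$ is the Bernoulli divergence. This divergence is at least $\frac16\log(2d)$. Indeed, it exceeds $0.13$ for $d=1$, and $\frac34\log(2d)-0.57$ for $d\ge2$.

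A maximal code with Hamming distance at least $m/4$ thus has at least $(2d)^{m/6}$ words. Since $2d\ge\max(2,p/S)$, we have $3\log(2d)\ge\omega$, so this size is at least $e^{n\rho/36}$. Keep $H=\lceil e^{n\rho/36}\rceil$ words. The difference $h$ of two distinct retained paths satisfies
$$\int_0^1|h|_2^2\ge\frac m4\cdot\frac{2\varepsilon^2}{289K}\ge\frac{\rho}{1156}.$$

*Empirical separation.* The variables $T_i=\int(X_ih)^2$ are independent and nonnegative, with mean $\int|h|_2^2$. The fourth moment bound for Rademacher sums and Minkowski's inequality give $\mathbb ET_i^2\le3(\mathbb ET_i)^2$. Using $e^{-u}\le1-u+u^2/2$ at $u=T_i/(6\mathbb ET_i)$, we obtain
$$\mathbb P\Big\{\|Xh\|_n^2\le\tfrac12\int|h|_2^2\Big\}\le e^{-n/24}.$$
For large $C_0$, $\rho$ is small and $n$ is large, so $H^2e^{-n/24}\le1/4$. With probability at least $3/4$, all retained pairs therefore satisfy $\|Xh\|_n^2\ge\rho/2312$.

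*Testing.* Let $\mathbb P_0$ correspond to the constant intensity one. In both models, $(\lambda_\beta-1)^2\le2(X\beta)^2$ for the retained paths. Since $u\log u-u+1\le(u-1)^2$,
$$\mathrm{KL}(\mathbb P_\beta,\mathbb P_0)\le2n\int|\beta|_2^2\le\frac{2n\rho}{289}\le\frac14\log H .$$
For large $C_0$ we have $H\ge16$. By Fano's inequality, every test then errs with probability at least $1/2$ under some retained $\beta$.

Consider the test that selects the retained intensity nearest to $\hat\lambda$. In the Aalen model, use the distance $\|\lambda-\lambda'\|_n$. In the Cox model, use $\|\sqrt\lambda-\sqrt{\lambda'}\|_n$, whose square is at most $K_n(\lambda,\lambda')$. In both cases, two retained intensities are at distance at least $\|Xh\|_n/3$.

On the separation event, an error of this test implies $\mathcal L_n(\hat\lambda)\ge c\rho$. Under some retained $\beta$, separation and an error occur together with probability at least $1/4$. This proves (i).

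For (ii), choose $S$ by (9), so that $S\varepsilon\le a\le\min(1,v)$. After increasing $C_0$, the hypotheses of (i) hold. The paths constructed above satisfy $A_1(\beta)\le S\varepsilon\le a$, and $\rho\ge c\psi(a,v)$. ∎

### S.6 Proof of Theorem 4

We first bound the noise uniformly over $\mathcal B$. The proof averages a weighted union bound, as in PAC-Bayesian arguments (Catoni 2007). This is what allows the covariates to depend on past events.

**Lemma 4.** *Under Assumption 1, with probability at least $1-e^{-x}$, for all $\beta,\beta'\in\mathcal B$ and all $u,u'\in\mathcal A\times\{0,1\}$,*
$$\nu(X(\beta-\beta'))\le\tfrac\mu4\|X(\beta-\beta')\|_n^2+\mathrm{pen}_u(\beta)+\mathrm{pen}_{u'}(\beta').$$

*Proof.* By (4), with probability at least $1-e^{-x}/2$, every array $h=X(g_\theta-g_{\theta'})$ satisfies
$$\nu(h)\le\kappa\Lambda P_n\phi(h/\kappa)+\kappa\{D(\theta)+D(\theta')+x+\log2\}/n.\tag{10}$$
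There are fewer than $2n$ dyadic intervals $I$ of length at least $1/n$. Apply (4) to each $\mathbf 1_I$, with $1$ in place of $\kappa$. With probability at least $1-e^{-x}/2$, all of them satisfy
$$\frac1n\sum_i\int_IdN_i\le2\Lambda|I|+y/n.\tag{11}$$

Fix data satisfying (10) and (11). Round $\beta$ and $\beta'$ independently by Lemma 1, using the indices $\alpha,\alpha'$ contained in $u,u'$. Write $h=h_0+\zeta$, where $h_0=X(\Pi_J\beta-\Pi_{J'}\beta')$, and put $\Sigma=\sigma^2+\sigma'^2$. Then $|h_0|\le2B\le\kappa$ and $\Sigma\le8B\le\kappa^2$.

At each $(i,t)$, $\zeta$ is a sum of independent centered variables bounded by one. Hence
$$\mathbf Ee^{\zeta/\kappa}\le e^{\Sigma/\kappa^2}\le1+(e-1)\Sigma/\kappa^2,$$
and therefore
$$\mathbf E\phi(h/\kappa)=\phi(h_0/\kappa)+e^{h_0/\kappa}(\mathbf Ee^{\zeta/\kappa}-1)\le(h_0^2+5\Sigma)/\kappa^2 .$$
By linearity, $\mathbf E\nu(h)=\nu(h_0)$. Averaging (10) gives
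$$\nu(h_0)\le\frac\Lambda\kappa\|h_0\|_n^2+\frac{5\Lambda}\kappa\int_0^1\Sigma+\frac\kappa n\{\mathbf ED(\theta)+\mathbf ED(\theta')+x+\log2\}.$$

It remains to remove the projections. By (5), (6) and (11),
$$|\nu(X(\beta-\Pi_J\beta))|\le V(\beta)(3\Lambda2^{-J}+y/n)\le V(\beta)(6\Lambda\gamma+y/n),$$
and likewise for $\beta'$. Since $h_0$ and $X(\beta-\beta')$ are both bounded by $2B$,
$$\|h_0\|_n^2\le\|X(\beta-\beta')\|_n^2+8B\{\gamma V(\beta)+\gamma'V(\beta')\}.$$

Now use $\Lambda/\kappa\le\mu/4\le1/4$, $2B\le\kappa$ and Lemma 1. With $V=V(\beta)$, the terms belonging to $\beta$ sum to at most
$$\tfrac54\delta^2s_\delta(\beta)+(5+10\Lambda+12\kappa)\gamma V+\frac{16\kappa pKe^{-w}+Vy+2\kappa y}{n}.$$
By (2) and $\kappa\ge4\Lambda\ge4$, this is at most $\mathrm{pen}_u(\beta)$. The terms belonging to $\beta'$ are treated identically. ∎

Work on the event of Lemma 4, and let $\beta\in\mathcal B_L$. The set $\mathcal B_L$ is compact and convex, $\mathrm{pen}_u$ is convex, and $\Phi''\ge\mu$ on $[-B,B]$. The definition of $\hat\beta_u$ therefore gives
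$$\ell_n(X\hat\beta_u)+3\,\mathrm{pen}_u(\hat\beta_u)+\tfrac\mu2\|X(\hat\beta_u-\beta)\|_n^2\le\ell_n(X\beta)+3\,\mathrm{pen}_u(\beta).$$
Combining this with Lemma 4, we obtain
$$R(X\hat\beta_u)+2\,\mathrm{pen}_u(\hat\beta_u)\le R(X\beta)+4\,\mathrm{pen}_u(\beta).$$
Because Lemma 4 is uniform, it also verifies the hypothesis of Lemma 3, with $\eta=0$, for the data-dependent predictors $X\hat\beta_u$. Hence
$$R(X\tilde\beta)\le R(X\beta)+4\min_u\mathrm{pen}_u(\beta).\tag{12}$$

For a general $\beta\in\mathcal B$, apply (12) to its average on $L$ bins. Averaging does not increase any penalty. By (5) and $L\ge n$, it changes $R(X\beta)$ by at most $(e^B+\Lambda)V(\beta)/n$. Finally,
$$\min_u\mathrm{pen}_u(\beta)=16\kappa\Big\{\min_\alpha\bar\Gamma_\alpha(\beta)+\frac{y(1+V(\beta))}n\Big\}.$$
For $\beta\ne0$, choose $S$ by (9) with $(a,v)=(A_1(\beta),V(\beta))$ and apply Lemma 2 to $\bar\Gamma$. For $\beta=0$, the index $(1,\bar w)$ gives $\bar\Gamma_\alpha(0)\le1/n$. This proves Theorem 4. ∎
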